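# Exact Sparse Coding up to the Optimal Fraction of Outliers using Hierarchical Spherical Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding asks for a dictionary in which the observed data have sparse representations. For an $N\times N$ orthogonal dictionary and Bernoulli–Gaussian codes of density $\theta\in(1/N,\frac1{12}\sqrt{\pi/2})$, Xue, Lau and Cai [1] showed that Hierarchical Riemannian Pursuit recovers one atom exactly from $O(\theta^{-3}N^5\log(N/\theta))$ samples. However, that guarantee requires every sample to follow the model, while the known guarantees under adversarial outliers are local or approximate. In this paper, we give a two-stage polynomial-time scheme that exactly recovers all the atoms from $\tilde O(N+\theta^2N^2)$ samples, even after an adversary has replaced some of them. For $1/N\le\theta\le1/9$, the replaced fraction may be $(1-\gamma)\theta(1-\theta)$ for any fixed $\gamma>0$. We further prove that no estimator tolerates the fraction $(1+\gamma)\theta(1-\theta)$. The breakdown point of the problem is therefore exactly $\theta(1-\theta)$ in this range.

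## 1 Introduction

Many signals become simple in a suitable basis. A sparse representation writes a signal $y\in\mathbb R^N$ as $y=D^*x$, where the code $x$ has few non-zero entries and the columns of the dictionary $D^*$ are called atoms. Learning both factors from samples $y_1,\dots,y_L$ is known as *sparse coding*.

When $D^*$ is orthogonal, each atom is perpendicular to most samples. This suggests the formulation

$$\underset{\|u\|=1}{\text{minimize}}\quad\#\{i:\langle u,y_i\rangle\neq0\}.\tag{1}$$

Hierarchical Riemannian Pursuit (HRP) [1] replaces the count by an $\ell_3$ objective and then refines the result with an $\ell_1$ objective. The main theorem of that work [1, Theorem 3] gives exact recovery of one atom when $1/N<\theta<\frac1{12}\sqrt{\pi/2}\approx0.104$ and $L\ge C\theta^{-3}N^5\log(N/\theta)$. However, a single large outlier can dominate either objective.

In this paper, we determine how many arbitrary outliers are compatible with exact recovery. We reach that limit in polynomial time, with far fewer samples than [1] requires for clean data.

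### 1.1 Contributions

We propose a two-stage scheme, Hierarchical Spherical Pursuit (HSP), which relaxes (1) over spheres of decreasing radius.

- **Exact Recovery of All Atoms under Adversarial Corruption.** Suppose a fraction $\varepsilon\le(1-\gamma)\theta(1-\theta)$ of the samples is replaced, and $\theta+2\varepsilon\le0.33$. Then HSP recovers the whole dictionary exactly from $\tilde O(N+\theta^2N^2+\gamma^{-2}\theta^{-1})$ samples (Theorem 3). The second condition is automatic for $\theta\le1/9$, which contains the range of [1].
- **Sharp Breakdown Point.** Above the fraction $\theta(1-\theta)$, even approximate recovery is impossible (Theorem 4).
- **A Fixed-Degree Certificate.** The analysis rests on a degree-six certificate that a vector with a flat component cannot be perpendicular to most samples (Lemma 2). The exponent of the running time is independent of $\theta$, $\varepsilon$ and $\gamma$.

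The improvement concerns the recovery guarantee. HSP is a different algorithm from HRP, and its running time is a polynomial of very large degree.

### 1.2 Related Work

For clean data, linear programming recovers a complete dictionary when $\theta=O(N^{-1/2})$ [2], and $O(N\log N)$ samples suffice [3]. Non-convex methods handle constant $\theta$ [1, 4, 5, 6]; for example, [5] uses $\tilde O(N^4)$ samples. Moment methods give approximate recovery from $\tilde O(N^3)$ samples [7], and from about $N^2$ samples in independent component analysis [8]. For one sparse vector planted in a Gaussian subspace, Mao and Wein [9] obtained the rate $\tilde O(N+\theta^2N^2)$ and a matching low-degree lower bound. We obtain this rate for the entire dictionary, exactly, and with outliers.

With outliers, [10] proves that a local minimum remains near the true dictionary, and [11] bounds the fitting error. The closest global guarantee is that of Kothari and Steurer [12, Theorem 1.4]. It allows the same adversary as ours, but its error bound is a power of $\varepsilon$ and does not vanish as $L$ grows.

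Several of our tools are borrowed. Indicator variables and certified anti-concentration come from list-decodable regression and subspace recovery [13, 14, 15]. Those works assume anti-concentration in every direction, which fails for sparse codes. The dense case of Lemma 2 builds on the fourth-moment certificate of [16]. Its sparse case is a sparse-singular-value certificate in the sense of [17], which gives the rate $\theta^2N^{2+\xi}$ for subgaussian data in time $L^{O(1/\xi)}$. We use a different matrix, which loses only logarithms at a fixed degree. Our rounding combines the reweighting of [18] with the random contractions of [19].

### 1.3 Paper Organization and Notations

Section 2 states the problem and Section 3 describes the scheme. Section 4 gives the guarantees, and Section 5 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $B(v,\sigma)$ for a closed ball. The vector $u_S$ keeps the coordinates of $u$ in $S$ and is zero elsewhere. We put $u_{-S}=u-u_S$ and $u_{-k}=u_{-\{k\}}$. The set of vectors with at most three non-zero entries is $\mathcal S_3$. Finally, $x\sim\mathcal{BG}(\theta)$ means $x_j=b_jg_j$, with all $b_j\sim\mathrm{Ber}(\theta)$ and $g_j\sim\mathcal N(0,1)$ independent.

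## 2 Robust Sparse Coding Problem and Application Examples

### 2.1 Robust Sparse Coding Problem

Let $D^*\in\mathbb O(N)$, and let $x_1,\dots,x_L\sim\mathcal{BG}(\theta)$ be independent. An adversary sees $D^*$ and all the codes and chooses a set $\mathcal O\subseteq[L]$ with $|\mathcal O|\le\varepsilon L$. We observe

$$y_i=D^*x_i\quad(i\notin\mathcal O),\qquad y_i\text{ arbitrary}\quad(i\in\mathcal O).\tag{2}$$

Given the samples, $\theta$ and $\varepsilon$, the goal is to find $D^*$ up to the signs and order of its columns.

Since exact recovery concerns real-valued data, we work in the real-number model. Gaussian sampling, eigendecomposition and the solution of a polynomial-size semidefinite program count as polynomial-time operations. We do not analyze bit complexity.

### 2.2 Application Examples

*Example 1* (Sensor Data Compression). A sensor network may report faulty or imputed readings during some unknown time slots. These slots form $\mathcal O$.

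*Example 2* (Image Patches). Patches touched by an occlusion need not be sparse in the dictionary of the clean image. Model (2) makes no assumption about their contents.

## 3 Proposed Hierarchical Spherical Pursuit Sparse Coding

### 3.1 Learn the Dictionary

Stage One builds a list containing every atom. Stage Two removes the other members. The absolute constants $K\ge1$ and $\delta\in(0,1)$ used below are fixed in the analysis.

#### 3.1.1 Stage One

Put $\rho_0=1.001\theta+\varepsilon$. The *trimmed residual* $r(u)\ge0$, computable by sorting, is defined by

$$r(u)^2=\min_{|J|\le\rho_0L}\ \frac1{\theta L}\sum_{i\notin J}\langle u,y_i\rangle^2.$$

Its zeros $v+\sigma w$ on the boundary of $B(v,\sigma)$ are described by the system

$$\mathscr P(v,\sigma):\quad\|w\|^2=1,\quad s_i^2=s_i,\quad\sum_is_i\le\rho_0L,\quad(1-s_i)\langle v+\sigma w,y_i\rangle=0\quad(i\in[L]).$$

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$. It satisfies $g=0$ if $\tilde{\mathbb E}[gp]=0$, and $g\ge0$ if $\tilde{\mathbb E}[gp^2]\ge0$, for every $p$ that the degree permits. Finding one is a semidefinite program, and evaluation at a real solution is an example. Pseudo-expectations obey the Cauchy–Schwarz inequality.

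Stage One has three nested levels. The innermost replaces a ball by smaller balls.

**Shrink$(v,\sigma)$.** Start with an empty family $\mathcal M$ of matrices. Repeat the following at most $\lceil(N+1)/\delta^2\rceil$ times.

1. Find $\tilde{\mathbb E}$ satisfying $\mathscr P(v,\sigma)$ and $w^TMw\le2\delta^2$ for all $M\in\mathcal M$. If none exists, leave the loop.
2. Let $P$ range over the at most $N$ non-zero projectors onto the eigenvectors of $\tilde{\mathbb E}ww^T$ with eigenvalue at most a threshold. For each $P$, draw $L^{O(1)}$ matrices $G$ with independent standard normal entries. For each $G$, compute a top unit eigenvector $q$ of
$$T(G)=\tilde{\mathbb E}\big[(w^TGw)\,Pww^TP\big].$$
3. For each such $q$ with $\tilde{\mathbb E}\langle q,w\rangle^2>0$, add to $\mathcal M$ the matrix
$$M_q=\tilde{\mathbb E}\big[\langle q,w\rangle^2ww^T\big]\big/\,\tilde{\mathbb E}\langle q,w\rangle^2.$$

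Return the balls $B(v\pm\delta\sigma d,\sqrt{1-\delta^2}\,\sigma)$, where $d$ runs through an orthonormal eigenbasis of each $M\in\mathcal M$.

The middle level repeats this step and prunes the result.

**Zoom$(v_0,\sigma_0,\tau)$.** Start with $\mathcal V=\{v_0\}$ and $\sigma=\sigma_0$. While $\sigma>\tau/2$, do the following.

1. Apply Shrink recursively to the balls $B(v,\sigma)$, $v\in\mathcal V$, until the radius is at most $\sigma/(32K)$. The depth of this recursion is constant.
2. Discard the resulting centers $v$ with $r(v)>\sigma/(16K)$.
3. Let $\mathcal V$ be a maximal $\sigma/4$-separated subset of the remaining centers, and halve $\sigma$.

Return $v/\|v\|$ for all non-zero $v\in\mathcal V$.

An outlier can lie arbitrarily close to the hyperplane of an atom, so no fixed accuracy gives exact recovery. The outer level therefore tracks sets of samples. Put $\bar y_i=y_i/\|y_i\|$, or $\bar y_i=0$ if $y_i=0$, and define

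$$I(u,\tau)=\{i:|\langle u,\bar y_i\rangle|\le\tau\},\qquad\varsigma(I)=\min_{\|u\|=1}\Big(\sum_{i\in I}\langle u,\bar y_i\rangle^2\Big)^{1/2}.$$

Let $u_I$ attain this minimum. The outer level is steps 1–3 of Algorithm 1 below.

#### 3.1.2 Stage Two

Let $\mathcal L$ be the list from Stage One. A *witness against* $u\in\mathcal L$ is an orthonormal set $W\subseteq\mathcal L$ of size two or three with these properties:

- $u\in\operatorname{span}W$, and $\langle u,w\rangle\ne0$ for every $w\in W$;
- more than $\theta(1-\theta)L$ samples lie in the set
$$E_W=\{y:\langle w,y\rangle\ne0\text{ for exactly one }w\in W\}.$$

Stage Two keeps the vectors that have no witness against them.

### 3.2 Learn the Sparse Code

The retained vectors form the columns of $\hat D$, and we set $\hat x_i=\hat D^Ty_i$.

**Algorithm 1: HSP Sparse Coding**

1. Set $\mathcal I=\{[L]\}$.
2. Repeat $L$ times:
   - For each $I\in\mathcal I$, record $u_I$. If $\varsigma(I)>0$, put $\tau=L^{-4}\varsigma(I)$ and run Zoom$(u_I,2L^2\varsigma(I),\tau)$. Collect the pairs $(u,\tau)$ for its outputs with $r(u)\le2\tau$.
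   - Empty $\mathcal I$ and scan all collected pairs in increasing order of $\tau$. If no member of $\mathcal I$ contains $I(u,\tau)$, insert $I(u,(1+4K)\tau)$.
3. Let $\mathcal L$ consist of the recorded vectors with $r(u)=0$, one from each pair $\pm u$.
4. Apply Stage Two, and return $\hat D$ and the codes $\hat x_i$.

## 4 Exact Recovery of All Atoms

We analyze the scheme in the basis of the atoms, so that $D^*=I$. Except in Theorem 4, we assume $L\ge3$ and, for some $\gamma\in(0,1]$,

$$\varepsilon\le(1-\gamma)\theta(1-\theta),\qquad\theta+2\varepsilon\le0.33,\qquad L\ge C\Big(N+\theta^2N^2+\frac1{\gamma^2\theta}\Big)\log^CL.\tag{3}$$

Then

$$\rho:=\rho_0+\varepsilon\le\min\{0.331,\ 3.001\theta-2\theta^2\}.\tag{4}$$

The absolute constants $\eta,m,K,a,\delta$ are chosen in this order in the proofs. The constant $C$ is chosen last.

### 4.1 List Recovery at Stage One

#### 4.1.1 Statistical Analysis

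The first two lemmas concern only the clean codes, so they hold against every adversary at once.

**Lemma 1** (Concentration Property). *With probability at least $1-L^{-2}$, the following hold.*

*(i) We have $\|x_i\|\le L$ for all $i$, and $\sum_i\langle u,x_i\rangle^2\le2\theta L\|u\|^2$ for all $u$.*

*(ii) Let $E\not\ni0$ be any Boolean combination of at most six halfspaces that involve at most $m$ coordinates in total. Then*
$$\big|L^{-1}\#\{i:x_i\in E\}-\Pr[x\in E]\big|\le\gamma\theta/1000.$$

*Proof.* See Appendix B.

**Lemma 2** (Certified Anti-Concentration of Flat Vectors). *There is an absolute constant $\eta>0$, independent of $m$, such that the following holds with probability at least $1-L^{-2}$. Let $|S|\le m$, and let $t$ be any vector supported on $S$. Let $\tilde{\mathbb E}$ be any pseudo-expectation in $(h,s)$, where $h$ vanishes on $S$, that satisfies $s_i^2=s_i$ and $\sum_is_i\le\rho L$. If*
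$$\tilde{\mathbb E}(\|h\|^2-1)^2\le\eta\qquad\text{and}\qquad\tilde{\mathbb E}\|h\|_4^4\le\eta,$$
*then*
$$\frac1{\theta L}\sum_i\tilde{\mathbb E}\big[(1-s_i)\langle t+h,x_i\rangle^2\big]\ge\eta.$$

*Proof.* See Appendix C.

Lemmas 3–6 and Theorems 1–2 are stated on the events of these two lemmas. Their probabilities refer to the Gaussian draws of the algorithm.

#### 4.1.2 Landscape Analysis of the Trimmed Residual

Let $\mathcal G_k=\{i\notin\mathcal O:x_{i,k}=0\}$ index the surviving clean samples perpendicular to $e_k$. By Lemma 1(ii), its complement has at most $\rho_0L$ elements.

**Lemma 3** (Geometry of the Trimmed Residual). *For all $u\in\mathbb R^N$ and $k\in[N]$:*

*(a) $r(u)\le\sqrt2\,\|u_{-k}\|$;*

*(b) $\operatorname{dist}(u,\mathcal S_3)\le K\,r(u)$;*

*(c) $\|u_{-k}\|\le L^2\max_{i\in\mathcal G_k}|\langle u,\bar y_i\rangle|$.*

*Proof.* See Appendix D.

Thus $r$ may have false zeros, but each combines at most three atoms. The relaxation retains a weaker form of this structure.

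**Lemma 4** (Geometry of the Relaxation). *Suppose the boundary of $B(v,\sigma)$ meets $\mathbb Re_k$. There is a unit vector $b$ such that, for every $\tilde{\mathbb E}$ satisfying $\mathscr P(v,\sigma)$, some $f\in\{e_1,\dots,e_N,b\}$ obeys*
$$\tilde{\mathbb E}\langle f,w\rangle^4\ge a\,\tilde{\mathbb E}\langle f,w\rangle^2>0.$$

*Proof.* See Appendix E.

#### 4.1.3 Convergence Analysis of the Pursuit

Say that a ball *captures* $e_k$ if it contains $\lambda e_k$ for some $|\lambda|\ge1$.

**Lemma 5** (Contraction of Shrink). *If $B(v,\sigma)$ captures $e_k$, then with probability at least $1-e^{-L}$, so does one of the balls returned by Shrink$(v,\sigma)$.*

*Proof.* See Appendix F.

**Lemma 6** (Convergence of Zoom). *Let $0<\tau<\min\{1,\sigma_0\}$. Zoom$(v_0,\sigma_0,\tau)$ runs in time polynomial in $L$ and $\sigma_0/\tau$. If $B(v_0,\sigma_0)$ captures $e_k$, then some output is within $\tau$ of $\pm e_k$, except with probability $O(\log(2\sigma_0/\tau))e^{-L}$.*

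*Proof.* See Appendix G.

#### 4.1.4 Summary of Stage One

**Theorem 1** (List Recovery at Stage One). *Stage One runs in time $L^{O(1)}$ and returns $\mathcal L\subseteq\mathcal S_3$. With probability at least $1-L^{-2}$, the list contains every atom up to sign.*

*Proof.* See Appendix H.

### 4.2 Refined Recovery at Stage Two

**Theorem 2** (Selection at Stage Two). *If a list $\mathcal L\subseteq\mathcal S_3$ of unit vectors contains every atom up to sign, then Stage Two keeps exactly the atoms.*

*Proof.* See Appendix I.

### 4.3 HSP Exactly Recovers the Dictionary up to the Breakdown Point

We can now state the main result.

**Theorem 3** (HSP Exactly Recovers All Atoms from Corrupted Samples). *There is an absolute constant $C$ with the following property. Under (3), for every $D^*\in\mathbb O(N)$ and every adversary in (2), with probability at least $1-L^{-1}$, HSP stops in time $L^{O(1)}$ and returns*
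$$\hat D=D^*\Pi,\qquad\hat x_i=\Pi^Tx_i\quad(i\notin\mathcal O),$$
*where $\Pi$ is a signed permutation matrix. For $\theta\le1/9$, the second condition in (3) follows from the first.*

*Proof.* Combine Lemmas 1 and 2 with Theorems 1 and 2. The total failure probability is at most $3L^{-2}$. For $\theta\le1/9$, we have $\theta+2\varepsilon\le3\theta-2\theta^2\le25/81<0.33$. ∎

The corruption level cannot be increased.

**Theorem 4** (Optimality of the Corruption Level). *Let $N\ge2$, $\theta\in(0,1)$, $\gamma\in(0,1]$ and $\varepsilon\ge(1+\gamma)\theta(1-\theta)$. For every estimator there are an orthogonal dictionary and an adversary for which, with probability at least*
$$\tfrac12-\exp\big(-\gamma^2\theta(1-\theta)L/3\big),$$
*no signed permutation brings all estimated columns within distance $1/3$ of the atoms.*

*Proof.* See Appendix J.

## 5 Conclusion

For $\theta\le1/9$, orthogonal sparse coding has breakdown point $\theta(1-\theta)$, and exact recovery below this point is possible in polynomial time. The bound of [9] suggests that the term $\theta^2N^2$ is necessary for efficient methods, although we do not prove this. Finding a practical algorithm with the same guarantee, and reaching the breakdown point for larger $\theta$, remain open.

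## Appendix A: Notations and Technical Lemmas

### A.1 Notations

Put $\ell=\log L$ and $n=N+1/\theta$. Taking $C$ large in (3) makes $L$ large, and makes $n/L$ and $\theta n/\sqrt L$ smaller than any fixed negative power of $\ell$. The notation $\lesssim$ hides a factor $O(\ell^{O(1)})$ that is independent of $C$. An event is *overwhelming* if it fails with probability $e^{-\Omega(\ell^2)}$. We may intersect $L^{O(m)}$ such events.

The event that every Gaussian factor in the codes has modulus at most $\ell$ is overwhelming. We condition on it in Appendices A–C, except in the proof of Lemma 1(ii). The entries remain independent and symmetric, with variance $\theta'\in[0.99\theta,\theta]$. Set $z_i=x_i/\sqrt{\theta'}$. Then

$$\mathbb Ez_{i,j}^2=1,\qquad1\le\kappa:=\operatorname{Var}(z_{i,j}^2)\le4/\theta,\qquad z_{i,j}^2\lesssim1/\theta.$$

For independent copies $z,z'$, the scalar Bernstein inequality gives, overwhelmingly,

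$$\|z\|^2\lesssim n,\qquad|\langle z,z'\rangle|\lesssim\sqrt N+1/\theta.\tag{5}$$

Write $z_iz_i^T=I+\operatorname{diag}(\zeta_i)+A_i$, where $A_i$ has zero diagonal.

### A.2 Technical Lemmas

We use four published results.

**(F1) Matrix Bernstein [20].** Let $X_i\succeq0$ be independent, of dimension at most $L^3$, with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Overwhelmingly,
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le\ell\sqrt{R\mu}+\ell^2R,\qquad\text{and hence}\qquad\Big\|\sum_iX_i\Big\|\le2\mu+2\ell^2R.$$
By truncation, the second bound also holds when $\max_i\|X_i\|\le R$ is merely overwhelming.

**(F2) Gaussian series [20].** For symmetric $N\times N$ matrices $T_j$ and independent standard normals $g_j$, we have $\mathbb E\|\sum_jg_jT_j\|\le\|\sum_jT_j^2\|^{1/2}\sqrt{2\log2N}$.

**(F3) Decoupling [21].** Let $(z_i')$ be an independent copy of an independent sequence $(z_i)$, and let $F_{ii'}$ take values in a normed space. For an absolute constant $C_0$,
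$$\Pr\Big[\Big\|\sum_{i\ne i'}F_{ii'}(z_i,z_{i'})\Big\|\ge\tau\Big]\le C_0\Pr\Big[C_0\Big\|\sum_{i\ne i'}F_{ii'}(z_i,z'_{i'})\Big\|\ge\tau\Big].$$

**(F4) Relative VC inequality [22].** For a class of bounded VC dimension, overwhelmingly every member $E$ has empirical frequency within $O(\ell\sqrt{\Pr[E]/L}+\ell^2/L)$ of $\Pr[E]$.

The next estimate produces the rate $\theta^2N^2$. It depends on the reversed order of the factors in each block.

**Lemma 7** (A Block Matrix Bound). *Let $\Psi$ have block $A_{i'}A_i$ in position $(i,i')$ for $i\ne i'$, and zero diagonal blocks. Overwhelmingly,*
$$\Big\|\sum_iA_i^2\Big\|\lesssim nL,\qquad\|\Psi\|\lesssim L+n\sqrt L+n/\theta.$$

*Proof.* Let $A$ be distributed as $A_1$. Its entries above the diagonal are orthonormal random variables. Hence, for fixed matrices $Q_i$ and vectors $f_i$,

$$\mathbb E\Big\|\sum_iQ_iAf_i\Big\|^2=\sum_{j<l}\Big\|\sum_iQ_i(e_jf_{i,l}+e_lf_{i,j})\Big\|^2\le2\sum_l\Big\|\sum_if_{i,l}Q_i\Big\|_F^2.\tag{6}$$

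In particular, $\|\mathbb E[AQ^TQA]\|\le2\|Q\|_F^2$. Take $Q=I$. Since $\|A_i\|_F\lesssim n$ by (5), (F1) gives the first claim.

Next, $\mathbb E\langle A,U\rangle^2\le2\|U\|_F^2$ for every matrix $U$. Applying (F1) to the outer products of the vectorized $A_i$ shows that their Gram matrix $\Gamma=[\langle A_i,A_{i'}\rangle]$ satisfies $\|\Gamma\|\lesssim L+n^2$.

By (F3), it suffices to bound the matrix $\Psi'$ with blocks $A'_{i'}A_i$, where the primed matrices are independent copies. We may include the diagonal blocks, because deleting them at most doubles the norm. Let $V_{i'}$ be the $i'$-th block column of $\Psi'$.

Writing $A_i$ as $z_iz_i^T$ minus its diagonal and using (5) gives $\|A'_{i'}A_i\|\lesssim n(\sqrt N+1/\theta)$. Conditionally on $A'_{i'}$, (F1) and (6) give

$$\|V_{i'}\|^2=\Big\|\sum_iA_i(A'_{i'})^2A_i\Big\|\lesssim Ln^2+n^2(N+\theta^{-2}).$$

Conditionally on all the $A_i$, the block columns are independent, and (6) with $Q_i=A_i$ gives $\|\mathbb EV_{i'}V_{i'}^T\|\le2\|\Gamma\|$. A last application of (F1) yields

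$$\|\Psi'\|^2=\Big\|\sum_{i'}V_{i'}V_{i'}^T\Big\|\lesssim L^2+Ln^2+n^2\theta^{-2}.\qquad∎$$

## Appendix B: Proof of Lemma 1

We have $\|x_i\|\le\ell\sqrt N\le L$. Fix $S$ with $|S|\le m$. Apply (F1) to $\mathbf 1\{(x_i)_S=0\}z_iz_i^T$, truncated at the bound in (5). Truncation changes each mean by at most $L^3e^{-\Omega(\ell^2)}$. Thus, overwhelmingly and for all such $S$,

$$\Big\|\frac1L\sum_{i:(x_i)_S=0}z_iz_i^T-(1-\theta)^{|S|}\sum_{j\notin S}e_je_j^T\Big\|=o(1).\tag{7}$$

The case $S=\emptyset$ proves (i).

For a fixed set of coordinates, the sets in (ii) form a class of bounded VC dimension. Each has probability at most $m\theta$, since it excludes the origin. By (F4) and a union bound, the deviation is $O(\ell\sqrt{\theta/L}+\ell^2/L)$. By (3), this is at most $\gamma\theta/1000$. ∎

## Appendix C: Proof of Lemma 2

Put $t_i=\langle t,z_i\rangle$ and $Z_i=\langle h,z_i\rangle$. Let $\mathsf A=L^{-1}\sum_i\tilde{\mathbb E}$, which also obeys Cauchy–Schwarz. We take $\eta\le10^{-7}$, so it suffices to prove

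$$\mathcal R:=\mathsf A[(1-s_i)(t_i+Z_i)^2]\ge10^{-6}.$$

The hypotheses give $|\tilde{\mathbb E}\|h\|^2-1|\le\sqrt\eta$ and $\tilde{\mathbb E}\|h\|^4\le(1+\sqrt\eta)^2$. Fix a constant $C_1$ larger than the logarithmic exponents in Lemma 7.

### C.1 The Sparse Case $\theta\le\ell^{-C_1}$

Keep only the samples with $(x_i)_S=0$, for which $t_i=0$. Since $m\theta=o(1)$, (7) gives

$$\mathcal R\ge(1-o(1))\tilde{\mathbb E}\|h\|^2-\mathsf A[s_iZ_i^2].$$

With $H=L^{-1}\sum_is_iA_i$ and $\odot$ the entrywise product,

$$\mathsf A[s_iZ_i^2]=\mathsf A[s_i\|h\|^2]+\mathsf A[s_i\langle\zeta_i,h\odot h\rangle]+\tilde{\mathbb E}\,h^THh.$$

The first term is at most $2\rho=o(1)$.

For the second, $\mathbb E\zeta_i\zeta_i^T=\kappa I$, and $\|\zeta_i\|^2\lesssim n/\theta$ overwhelmingly. By (F1), $\|L^{-1}\sum_i\zeta_i\zeta_i^T\|\le9/\theta$. Cauchy–Schwarz bounds the term by $\sqrt{9\rho\eta/\theta}\le6\sqrt\eta$.

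For the third, use the identity

$$L^2\|Hh\|^2=\sum_is_i^2\|A_ih\|^2+(s\otimes h)^T\Psi(s\otimes h).$$

The constraints on $s$ and Lemma 7 give

$$\tilde{\mathbb E}\|Hh\|^2\le\frac{\|\sum_iA_i^2\|+\rho L\|\Psi\|}{L^2}\,\tilde{\mathbb E}\|h\|^2\lesssim\frac nL+\theta+\frac{\theta n}{\sqrt L}.$$

This is $o(1)$, including the hidden logarithms. By Cauchy–Schwarz, the third term is $o(1)$ as well. Therefore $\mathcal R\ge1-7\sqrt\eta-o(1)\ge1/2$.

### C.2 The Dense Case $\theta>\ell^{-C_1}$

Define

$$\alpha(\tau)=\frac{1-\tau^2}{1+\tau^4},\qquad\beta(\tau)=\frac{2\tau}{1+\tau^4},\qquad\omega(\tau)=\frac{\tau+\tau^3}{1+\tau^4}.$$

Then $|\alpha|,|\omega|\le1$ and $2\alpha^2+\beta^2=2/(1+\tau^4)\le2$. Denote the values at $t_i$ by $\alpha_i,\beta_i,\omega_i$, and put $\xi_i=\alpha_i(Z_i^2-1)+\beta_iZ_i$. Direct expansion gives

$$1+\xi_i=(t_i+Z_i)(\alpha_iZ_i+\omega_i).\tag{8}$$

We first estimate two moments of $\xi_i$. Let $\phi_i$ list the orthonormal variables $1$, $z_{i,j}$, $z_{i,j}z_{i,l}$ $(j<l)$ and $(z_{i,j}^2-1)/\sqrt\kappa$, for $j,l\notin S$. Then $\|\phi_i\|^2\lesssim N^2/\theta^2$.

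Condition on the coordinates in $S$, which are independent of the $\phi_i$. By Sauer's lemma, there are at most $(L+1)^{m+1}$ sets $\{i:t_i>\tau\}$ as $t$ and $\tau$ vary. For $C$ large in terms of $C_1$, (F1) and a union bound give, overwhelmingly,

$$\sup_{S,t,\tau}\Big\|\frac1L\sum_{i:t_i>\tau}(\phi_i\phi_i^T-I)\Big\|\le\theta/\ell.$$

Each $F\in\{\alpha,\beta,\alpha^2,\alpha\beta,\beta^2\}$ has an integrable derivative and satisfies $F(t_i)=\int F'(\tau)\mathbf 1\{t_i>\tau\}\,d\tau$. Hence

$$\Big\|\frac1L\sum_iF(t_i)(\phi_i\phi_i^T-I)\Big\|=O(\theta/\ell).\tag{9}$$

Let $p_0,p_1,p_2$ be the coefficient vectors of $1$, $Z_i$ and $Z_i^2-1$ in the basis $\phi_i$. They are polynomials in $h$ and do not depend on $i$. The vector $p_1$ is orthogonal to the other two, and

$$\langle p_0,p_2\rangle=\|h\|^2-1,\qquad\|p_1\|^2=\|h\|^2,$$
$$\|p_2\|^2=(\|h\|^2-1)^2+2\|h\|^4+(\kappa-2)\|h\|_4^4.$$

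All three have pseudo-expected squared norm $O(1/\theta)$, so the errors caused by (9) are $o(1)$. Since $\xi_i=\langle\alpha_ip_2+\beta_ip_1,\phi_i\rangle$, we obtain

$$|\mathsf A\xi_i|=O(\sqrt\eta),\qquad\mathsf A\xi_i^2\le2+O(\sqrt\eta)+4\eta/\theta,$$

with absolute implied constants.

Let $\bar s=\mathsf As_i\in[0,\rho]$. Then $\mathsf A(s_i-\bar s)^2=\bar s(1-\bar s)$. Cauchy–Schwarz and both bounds in (4) give

$$\begin{aligned}\mathsf A[(1-s_i)(1+\xi_i)]&=(1-\bar s)(1+\mathsf A\xi_i)-\mathsf A[(s_i-\bar s)\xi_i]\\&\ge0.669-\sqrt{2\cdot0.331\cdot0.669}-O(\eta^{1/4})\ \ge\ 0.003\end{aligned}$$

for a sufficiently small absolute $\eta$. On the other hand, (7) gives $\mathsf A(\alpha_iZ_i+\omega_i)^2\le2\mathsf AZ_i^2+2\le9$. By (8) and Cauchy–Schwarz, the left side above is at most $3\sqrt{\mathcal R}$. Thus $\mathcal R\ge10^{-6}$. ∎

## Appendix D: Proof of Lemma 3

**(a)** Take $J=[L]\setminus\mathcal G_k$ and use Lemma 1(i).

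**(b)** Define $\bar r$ like $r$, with $x_i$ in place of $y_i$ and $\rho$ in place of $\rho_0$. Adding $\mathcal O$ to $J$ shows that $\bar r\le r$. By Lemma 1(i), $\bar r$ is $\sqrt2$-Lipschitz. Applied to evaluation at a point, Lemma 2 gives

$$|S|\le m,\quad\|u_{-S}\|_\infty^2\le\eta\|u_{-S}\|^2\quad\Longrightarrow\quad\bar r(u)\ge\sqrt\eta\,\|u_{-S}\|.\tag{10}$$

Put $c_1=\sqrt\eta/5000$, and fix an integer $m\ge3+4/(\eta c_1^2)$. We may assume $|u_1|\ge|u_2|\ge\cdots$ and, by homogeneity, $\sum_{j\ge4}u_j^2=1$. If $u_4^2\le\eta$, then (10) with $S=[3]$ gives $\bar r(u)\ge\sqrt\eta$.

Otherwise let $S=[\min(m,N)]$. Given any support of $x$ that meets $[4]$, the variable $\langle u_S,x\rangle$ is Gaussian with variance above $\eta$. Hence

$$\Pr\big[|\langle u_S,x\rangle|>10^{-3}\sqrt\eta\big]\ge1-(1-\theta)^4-0.004\theta\ge3.07\theta-2\theta^2.$$

The last step uses $1-(1-\theta)^4-3\theta+2\theta^2=\theta((1-2\theta)^2-\theta^3)\ge2\theta/27$ for $\theta\le1/3$. By Lemma 1(ii) and (4), at least $(\rho+0.04\theta)L$ codes lie in this event. Therefore $\bar r(u_S)\ge c_1$.

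If $\|u_{-S}\|\le c_1/2$, the Lipschitz bound gives $\bar r(u)\ge c_1/4$. If not, then $\|u_{-S}\|_\infty^2\le1/(m-3)\le\eta\|u_{-S}\|^2$, and (10) gives $\bar r(u)\ge c_1\sqrt\eta/2$. So (b) holds with $K=2/(c_1\sqrt\eta)$.

**(c)** Neither side depends on $u_k$, so assume $u_k=0$ and $\|u\|=1$. If the claim fails, then $|\langle u,x_i\rangle|\le1/L$ on $\mathcal G_k$, so $r(u)^2\le1/(\theta L^2)$. Let $u'$ keep the three largest entries of $u$. By (b) and (3),

$$\|u-u'\|^2\le K^2/(\theta L^2)\le K^2\gamma^4/C^2.\tag{11}$$

In particular, $|u'_j|\ge1/2$ for some $j\ne k$. The event $\{x_k=0,\ |\langle u',x\rangle|>\gamma/8\}$ thus has probability at least $(1-\gamma/4)\theta(1-\theta)$. By Lemma 1(ii) and the bound on $\varepsilon$, it contains at least $\gamma\theta L/3$ codes indexed by $\mathcal G_k$. On each of them, $|\langle u-u',x_i\rangle|\ge\gamma/10$. Lemma 1(i) now gives $2\|u-u'\|^2\ge\gamma^3/300$, which contradicts (11) for large $C$. ∎

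## Appendix E: Proof of Lemma 4

The system depends only on $v/\sigma$, so assume $\sigma=1$. Then $\|v_{-k}\|\le1$. Let $S$ consist of $k$ and the $m-1$ other coordinates where $|v_j|$ is largest, or let $S=[N]$ if $N<m$. Then $\|v_{-S}\|\le1$ and $\|v_{-S}\|_4^4\le1/m$. Choose a unit vector $b$ of which $v_{-S}$ is a multiple. We claim that

$$\tilde{\mathbb E}\big[\|w\|_4^4+\langle b,w\rangle^4\big]\ge2a.\tag{12}$$

Suppose not. Then $\tilde{\mathbb E}\|w_S\|^4\le2ma$. Put

$$\nu^2=1+\|v_{-S}\|^2,\qquad t=v_S/\nu,\qquad h=(v+w)_{-S}/\nu.$$

Modulo $\|w\|^2=1$, we have $\|h\|^2-1=(2\langle v_{-S},w\rangle-\|w_S\|^2)/\nu^2$. Therefore

$$\tilde{\mathbb E}(\|h\|^2-1)^2\le8\sqrt{2a}+4ma,\qquad\tilde{\mathbb E}\|h\|_4^4\le16a+8/m.$$

Since $m\ge16/\eta$, both are at most $\eta$ when $a$ is small.

Set $s_i'=s_i$ for $i\notin\mathcal O$ and $s_i'=1$ for $i\in\mathcal O$. These satisfy $(s_i')^2=s_i'$, $\sum_is_i'\le\rho L$, and $(1-s_i')\langle v+w,x_i\rangle=0$ for every $i$. Also $\nu(t+h)=v+w-w_S$. Lemma 2, applied to $(h,s')$, and Lemma 1(i) give

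$$\eta\le\frac1{\nu^2\theta L}\sum_i\tilde{\mathbb E}\big[(1-s_i')\langle w_S,x_i\rangle^2\big]\le2\tilde{\mathbb E}\|w_S\|^2\le2\sqrt{2ma}.$$

This is false for a sufficiently small $a$, which proves (12).

Over $f\in\{e_1,\dots,e_N,b\}$, the quantities $\tilde{\mathbb E}\langle f,w\rangle^2$ sum to at most $2$. Each dominates the corresponding fourth moment. The lemma follows from (12) by averaging. ∎

## Appendix F: Proof of Lemma 5

Moving outward along the axis, we find $|\lambda|\ge1$ such that $\lambda e_k=v+\sigma w^*$ with $\|w^*\|=1$. Lemma 4 therefore applies. Set $\delta=a^2/64$.

### F.1 Each Round Finds a Correlated Matrix

Fix a round in which $\tilde{\mathbb E}$ exists, and take $f$ from Lemma 4. We show that this round adds a matrix with $f^TM_qf\ge2\delta$.

Put $\mu=\tilde{\mathbb E}\langle f,w\rangle^2$ and $\Lambda=4\mu/a$. Let $P$ be the projector for the threshold $\Lambda$. Then $\|f-Pf\|^2\le\mu/\Lambda=a/4$. From $\langle f,w\rangle^2\le2\langle Pf,w\rangle^2+2\langle f-Pf,w\rangle^2$ we obtain

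$$f^TT(ff^T)f=\tilde{\mathbb E}\big[\langle f,w\rangle^2\langle Pf,w\rangle^2\big]\ge\frac{a\mu}2-\frac{a\mu}4=\frac{a^2\Lambda}{16}.\tag{13}$$

Let $T_{jl}=T(e_je_l^T)$. For a unit vector $u$ and vectors $u_{jl}$ with $\sum_{j,l}\|u_{jl}\|^2=1$, two applications of Cauchy–Schwarz give

$$\sum_{j,l}u_{jl}^TT_{jl}u\le\big(\tilde{\mathbb E}\langle u,Pw\rangle^2\big)^{1/2}\Big(\tilde{\mathbb E}\Big[\|w\|^4\sum_{j,l}\langle u_{jl},Pw\rangle^2\Big]\Big)^{1/2}\le\Lambda.$$

Thus $\|\sum_{j,l}T_{jl}^2\|\le\Lambda^2$. With $\chi=\sqrt{2\log2N}$, (F2) gives $\mathbb E\|T(G)\|\le\Lambda\chi$.

Write $G=gff^T+G'$, where $g=f^TGf$ is standard normal and independent of $G'$. By Jensen's and Markov's inequalities, $\|T(G')\|\le2\Lambda\chi$ with probability at least $1/2$. Independently, $g\ge128\chi/a^2$ with probability $L^{-O(1)}$.

When both events occur, (13) shows that the top eigenvalue of $T(G)$ is positive, so $Pq=q$. Moreover,

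$$\tilde{\mathbb E}\big[\langle f,w\rangle^2\langle q,w\rangle^2\big]=q^TT(ff^T)q\ge\frac{a^2\Lambda}{16}-\frac{2\|T(G')\|}g\ge\frac{a^2\Lambda}{32}.$$

Since $\tilde{\mathbb E}\langle q,w\rangle^2\le\Lambda$, this gives $f^TM_qf\ge2\delta$. With $L^{O(1)}$ draws, the round fails to produce such a matrix with probability at most $e^{-2L}$. So, with probability at least $1-e^{-L}$, no round fails.

### F.2 The Loop Ends with an Infeasible Program

Every $M_q$ is positive semidefinite with trace one. Multiplying the constraint $w^TMw\le2\delta^2$ by $\langle q,w\rangle^2$ shows that $\langle M,M_q\rangle\le2\delta^2$ for every $M$ from an earlier round.

Suppose $j$ rounds use the same $f$. Sum one correlated matrix from each and call the sum $M_+$. Then

$$4\delta^2j^2\le(f^TM_+f)^2\le\|M_+\|_F^2\le j+2\delta^2j^2.$$

Hence $j\le1/(2\delta^2)$. There are only $N+1$ choices of $f$, so the program becomes infeasible before the loop reaches its limit.

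The vector $w^*$, together with the indicator of $[L]\setminus\mathcal G_k$, solves $\mathscr P(v,\sigma)$. Infeasibility therefore implies $(w^*)^TMw^*>2\delta^2$ for some $M\in\mathcal M$. As $M$ has trace one, some signed vector $d$ of its eigenbasis satisfies $\langle d,w^*\rangle\ge\delta$. Then $\|w^*-\delta d\|^2\le1-\delta^2$, and the corresponding output ball contains $\lambda e_k$. ∎

## Appendix G: Proof of Lemma 6

Suppose some $B(v,\sigma)$ with $v\in\mathcal V$ captures $e_k$. By Lemma 5, so does one of the balls produced in step 1, except with probability $O(e^{-L})$. Its center survives step 2 by Lemma 3(a). Some retained center lies within $\sigma/4$ of it, so a retained ball of radius $\sigma/2$ captures $e_k$. After $O(\log(2\sigma_0/\tau))$ iterations, some center is within $\tau/2$ of a point $\lambda e_k$ with $|\lambda|\ge1$. Its normalization is within $\tau$ of $\pm e_k$.

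It remains to bound $|\mathcal V|$. An iteration moves centers by $O(\sigma)$, so all centers lie within $O(\sigma_0)$ of $v_0$. By Lemma 3(b), the retained centers lie within $\sigma/16$ of $\mathcal S_3$. Their nearest points in $\mathcal S_3$ are therefore $\sigma/8$-separated. A volume bound in each coordinate subspace of dimension at most three gives $|\mathcal V|=O(N^3(\sigma_0/\sigma)^3)$. Each center costs $L^{O(1)}$ time per iteration. ∎

## Appendix H: Proof of Theorem 1

The inclusion $\mathcal L\subseteq\mathcal S_3$ follows from Lemma 3(b).

**Running time.** Every call to Zoom has $\sigma_0/\tau=2L^6$, so it suffices to bound $|\mathcal I|$. For each collected pair $(u,\tau)$, Lemma 3(b) gives $u^\sharp\in\mathcal S_3$ within $2K\tau$ of $u$. Then

$$I(u,\tau)\subseteq I(u^\sharp,(1+2K)\tau)\subseteq I(u,(1+4K)\tau).$$

Once a pair causes an insertion, no later pair with the same middle set does so. After rescaling, each middle set has the form $I(u',1)$ with $u'\in\mathcal S_3$. An arrangement of $2L$ planes in $\mathbb R^3$ has $O(L^3)$ faces. Hence $|\mathcal I|=O(N^3L^3)$ in every round.

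**Recovery.** Fix $k$ and put $\Delta(I)=\max_{i\in I}|\bar y_{i,k}|$, so that $\varsigma(I)\le\sqrt L\,\Delta(I)$. Suppose $I\in\mathcal I$ contains $\mathcal G_k$, as the initial set does. By Lemma 3(c),

$$\min_\pm\|u_I\pm e_k\|\le\sqrt2\,\|(u_I)_{-k}\|\le2L^2\varsigma(I).$$

If $\varsigma(I)=0$, then $u_I=\pm e_k$, and it enters $\mathcal L$ by Lemma 3(a).

Otherwise Zoom returns a vector $u$ within $\tau=L^{-4}\varsigma(I)$ of $\pm e_k$. This vector satisfies $r(u)\le2\tau$ and $I(u,\tau)\supseteq\mathcal G_k$. By the scanning rule, the next family contains a set

$$I'=I(u',(1+4K)\tau')\supseteq\mathcal G_k,\qquad\|u'\|=1,\quad\tau'\le\tau.$$

By Lemma 3(c), $u'$ is within $5\sqrt2KL^2\tau$ of $\pm e_k$. Therefore

$$\Delta(I')\le10KL^2\tau\le10KL^{-3/2}\Delta(I)<\Delta(I).$$

The function $\Delta$ takes at most $L$ values, so the case $\varsigma(I)=0$ occurs within $L$ rounds. A union bound over the atoms and rounds completes the proof. ∎

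## Appendix I: Proof of Theorem 2

Every possible witness involves at most $9\le m$ coordinates, so Lemma 1(ii) applies to $E_W$.

Suppose $u$ is not a signed atom. Its support has size $j\in\{2,3\}$. Let $W\subseteq\mathcal L$ consist of the corresponding signed atoms. Since $\theta\le1/3$,

$$\Pr[x\in E_W]=j\theta(1-\theta)^{j-1}\ge2\theta(1-\theta).$$

The fraction of observed samples in $E_W$ is at least $2\theta(1-\theta)-\gamma\theta/1000-\varepsilon>\theta(1-\theta)$. So $W$ is a witness against $u$.

Now let $u=\pm e_k$, and let $W$ be any orthonormal set with the first property of a witness. If $x\in E_W$, let $w$ be the member with $\langle w,x\rangle\ne0$. Expanding $e_k$ in $W$ gives $x_k=w_k\langle w,x\rangle\ne0$. Another member $w'$ has $\langle w',x\rangle=0$ and $w'_k\ne0$, which determines $x_k$ from the other coordinates. The variable $x_k$ is independent of those coordinates and has no point mass away from zero. Hence $\Pr[x\in E_W]=0$.

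The fraction of observed samples in $E_W$ is thus at most $\varepsilon+\gamma\theta/1000<\theta(1-\theta)$. So $W$ is not a witness. ∎

## Appendix J: Proof of Theorem 4

Let $D_0=I$, and let $D_1$ rotate the first two coordinates by $\pi/4$. Put $p=\theta(1-\theta)$. Conditional on neither or both of the first two code entries being non-zero, $D_0x$ and $D_1x$ have the same law $Q$, by rotation invariance of the Gaussian. The law of $D_jx$ is therefore $(1-2p)Q+2pQ_j$, where $Q_j$ is its law given that exactly one of those entries is non-zero.

Under $D_j$, let the adversary replace each sample of the latter type, independently with probability $1/2$, by a fresh draw from $Q_{1-j}$. For both values of $j$, the resulting samples are independent with law

$$(1-2p)Q+pQ_0+pQ_1.$$

The number of replacements is $\mathrm{Bin}(L,p)$. By Chernoff's bound, it exceeds $\varepsilon L$ with probability at most $e^{-\gamma^2pL/3}$. The adversary stops when its budget is spent, which changes the law of the data by at most this amount in total variation.

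Every signed atom of $D_1$ is at distance at least $2\sin(\pi/8)>2/3$ from $e_1$. No output can therefore be within $1/3$ of both dictionaries. Under the common law, one of the two success events has probability at most $1/2$, and the theorem follows. ∎
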